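\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Div}{\operatorname{\mathbf{div}}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\jump}[1]{[\![#1]\!]}

\title{Discrete Divergence Operator\\ for Scalar Nonlinear Hyperbolic Conservation Laws:\\ A Short Proof of the Error Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete divergence operator was introduced by Cai, Chen, and Liu \cite{CCL} for the least-squares neural network (LSNN) method for scalar hyperbolic conservation laws (HCLs). Their main theoretical result bounds its error on a control volume crossed by a shock. This paper derives the bound from one elementary inequality, which treats the midpoint and trapezoidal rules, smooth and discontinuous solutions, and all positions of the shock together. The constants are explicit.

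The statement in \cite{CCL} needs one correction: its jump term must be multiplied by $1/(2\delta)$, where $\delta$ is the temporal size of the control volume. The corrected estimate implies the printed one for $\delta\ge 1/2$. A shock of the Burgers equation shows that the printed one is false for every $\delta<1/2$ and that the factor is the best possible.
\end{abstract}

\section{Introduction}\label{sec1}

Solutions of nonlinear hyperbolic conservation laws (HCLs) develop shocks, across which the equation holds only as a balance of fluxes. A method that minimizes a residual therefore needs a discrete differential operator that stays accurate at a discontinuity. For the least-squares neural network (LSNN) method, Cai, Chen, and Liu used directional differences in the linear case \cite{CCLlin} and conservative finite volume fluxes in the nonlinear case \cite{CCLnon}. In \cite{CCL} they replaced the latter by a composite midpoint or trapezoidal quadrature of the flux through the boundary of a space-time control volume. More recent neural network methods for HCLs use entropy residuals \cite{CLL} or an independent flux variable \cite{Zhang}.

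The accuracy of this discrete divergence operator across a shock is the subject of \cite[Lemma~4.3]{CCL}. The proof there quotes the second-order error bounds of the two rules for the smooth sub-intervals. For a sub-interval with a jump it develops an auxiliary estimate \cite[Lemma~7.1]{CCL}, by an interpolation argument for the trapezoidal rule and by a different argument for the midpoint rule. Both arguments track the position of the jump. Bounds for other positions of the shock are stated without proof in \cite[Remark~4.5]{CCL}.

In this paper, all of these steps are replaced by the single inequality (\ref{key}). On each half of a sub-interval, both rules replace the integrand by its value at one point, so the error is controlled by the variation of the integrand. Both rules are also exact for linear functions, so any slope may be subtracted first. Subtracting the local slope gives second order on smooth sub-intervals, and subtracting nothing gives the required bound at the shock. The only tools are the fundamental theorem of calculus and the H\"older inequality. The result has the same rates and involves the same norms of the solution as in \cite{CCL}. Its jump term differs from the printed one by a factor that cannot be avoided (Remark~\ref{rem:printed} and Proposition~\ref{prop}).

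The ingredients have a history in numerical integration, and we claim no novelty for them. Bounds for the two rules by the total variation, with the constant $1/2$, appear in work of Dragomir (see \cite{Dra} and \cite[Theorem~A]{CDP}). De Marco, De Zotti, and Mariconda \cite{DDM} prove the trapezoidal bound by reduction to monotone functions, and they account for values at jumps as we do. Subtraction of a linear function inside such a bound is used by Cruz-Uribe and Neugebauer \cite{CN} for continuous integrands; this is the idea closest to our argument. Variation bounds applied to a whole edge are only of first order, even for the smooth part of the integrand. Second-order bounds are usually proved separately, by integrating by parts twice against a kernel built for each rule (see, e.g., \cite{TW}). Choosing the slope on each sub-interval removes the need for a separate smooth theory, for kernels, and for integration by parts across jumps.

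Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} recalls the operator and states the estimates. Section~\ref{sec4} tests them on an exact shock, and Section~\ref{sec5} concludes. The estimates are proved in the Appendix.

\section{Problem Formulation}\label{sec2}

The estimates of \cite{CCL} concern one space dimension. Given a flux $f\in C^2(\R)$, put $\sigma=f(u)$ and $\bff(u)=(\sigma,u)$, so that the conservation law reads
\[
\Div\bff(u)=\sigma_x+u_t=0 .
\]
Let $\cT$ be a partition of the space-time domain into control volumes
\[
K_{ij}=(x_i,x_{i+1})\times(t_j,t_{j+1}),\qquad x_{i+1}-x_i=h,\quad t_{j+1}-t_j=\delta .
\]
We fix one of them and form the difference quotients across opposite edges,
\[
v(x)=\frac{u(x,t_{j+1})-u(x,t_j)}{\delta}
\quad\mbox{and}\quad
w(t)=\frac{\sigma(x_{i+1},t)-\sigma(x_i,t)}{h}.
\]
They are written $u(x;t_j,t_{j+1})$ and $\sigma(x_i,x_{i+1};t)$ in \cite{CCL}. On $K_{ij}$, the average of the divergence is the constant
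\begin{equation}\label{avg}
\avg_{\cT}\Div\bff(u)=\frac1{h\delta}\int_{\partial K_{ij}}\bff(u)\cdot\mathbf{n}\,dS
=\frac1\delta\int_{t_j}^{t_{j+1}}w\,dt+\frac1h\int_{x_i}^{x_{i+1}}v\,dx .
\end{equation}

Call $\varphi:[c,d]\to\R$ \emph{piece-wise smooth with $M$ break points} if these points cut $(c,d)$ into open intervals, on each of which $\varphi$ is differentiable and $\varphi'$ is absolutely continuous up to the ends. Piece-wise $C^2$ functions are included. The values at the break points and at $c$ and $d$ are arbitrary, and derivatives are always taken piece by piece. The total jump on $[a,b]\subset[c,d]$ is the finite sum
\[
J(\varphi;[a,b])=\sum_{a\le s<b}|\varphi(s^+)-\varphi(s)|+\sum_{a<s\le b}|\varphi(s)-\varphi(s^-)|,
\]
and $J(\varphi)=J(\varphi;[c,d])$. It is a seminorm in $\varphi$ and is additive over adjacent intervals. An interior point where $\varphi(s)$ lies between the one-sided limits, possibly equal to one of them, contributes exactly $|\varphi(s^+)-\varphi(s^-)|$.

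Throughout, $1\le p\le\infty$ and $1/p+1/q=1$. For a function of one variable, $\|\cdot\|_p$ is the $L^p$ norm over its interval of definition.

\section{Discrete Divergence Operator}\label{sec3}

Divide $[c,d]$ into $r$ sub-intervals of length $\rho=(d-c)/r$. On a sub-interval $S=[a,b]$, let
\[
Q_S(\varphi)=\begin{cases}
\rho\,\varphi\big(\tfrac{a+b}{2}\big), & \mbox{midpoint},\\[1mm]
\tfrac{\rho}{2}\big(\varphi(a)+\varphi(b)\big), & \mbox{trapezoidal}.
\end{cases}
\]
The composite rule and its error are
\[
Q_r(\varphi)=\sum_S Q_S(\varphi)
\quad\mbox{and}\quad
E_r(\varphi)=Q_r(\varphi)-\int_c^d\varphi\,ds .
\]
With $\hat m$ sub-intervals in space and $\hat n$ in time, the operator of \cite[(4.4)]{CCL} takes on $K_{ij}$ the constant value
\[
\Div_{\cT}\bff(u)=\delta^{-1}Q_{\hat n}(w)+h^{-1}Q_{\hat m}(v).
\]
By (\ref{avg}), its error there is the constant
\begin{equation}\label{err}
e=\Div_{\cT}\bff(u)-\avg_{\cT}\Div\bff(u)=\delta^{-1}E_{\hat n}(w)+h^{-1}E_{\hat m}(v).
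\end{equation}
The following estimates hold for both rules and all $\hat m,\hat n\ge1$.

\begin{theorem}\label{thm}
Let $v$ and $w$ be piece-wise smooth with $M$ and $N$ break points, respectively. Then
\begin{equation}\label{main}
\begin{split}
\|e\|_{L^p(K_{ij})}\le{}&
\frac{h^{1/p}\delta^2}{2\hat n^2}\|w''\|_p
+\frac{Nh^{1/p}\delta}{2\hat n^{1+1/q}}\|w'\|_p
+\frac{(h\delta)^{1/p}}{2\hat n}J(w)\\[1mm]
&+\frac{h^2\delta^{1/p}}{2\hat m^2}\|v''\|_p
+\frac{Mh\delta^{1/p}}{2\hat m^{1+1/q}}\|v'\|_p
+\frac{(h\delta)^{1/p}}{2\hat m}J(v).
\end{split}
\end{equation}
\end{theorem}

If $u$ is $C^2$ on each closed edge, only the two second-derivative terms remain. This is \cite[Lemma~4.2]{CCL} with $C=1/2$.\footnote{In \cite{CCL} the flux is only said to be twice differentiable, but the bounds there involve $\|w''\|_p$, which must then be assumed finite. Theorem~\ref{thm} covers that situation too, since an everywhere differentiable function with an integrable derivative is absolutely continuous \cite[Theorem~7.21]{Rudin}.}

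The main case is that of a shock through the two horizontal edges. Let $\jump{u_{ij}}_{t_l}\ge0$ be the size of the jump of $u$ on the edge $t=t_l$. At the jump itself, $u$ may take any value between its one-sided limits; this value matters only if the point is a quadrature node.

\begin{corollary}\label{cor}
Let $u$ be $C^2$ on each vertical edge of $K_{ij}$, and piece-wise $C^2$ with one discontinuity on each horizontal edge. Then
\begin{equation}\label{shock}
\|e\|_{L^p(K_{ij})}\le
C\left(\frac{h^{1/p}\delta^2}{\hat n^2}+\frac{h^2\delta^{1/p}}{\hat m^2}+\frac{h\delta^{1/p}}{\hat m^{1+1/q}}\right)
+\kappa\,\frac{(h\delta)^{1/p}}{\hat m}\sum_{l=j}^{j+1}\jump{u_{ij}}_{t_l}
\end{equation}
holds with
\[
\kappa=\frac1{2\delta}
\quad\mbox{and}\quad
C=\frac12\max\big\{\|w''\|_p,\ \|v''\|_p,\ M\|v'\|_p\big\}.
\]
Here $M$ is the number of break points of $v$, so that $M\le2$ if the two discontinuities are the only ones.
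\end{corollary}

\begin{remark}\label{rem:printed}
Lemma~4.3 of \cite{CCL} is (\ref{shock}) with $\kappa=1$, for $1<p<\infty$. Its constant absorbs the same three norms as ours, and thus depends on $u$ and $K_{ij}$ but not on $\hat m$ or $\hat n$. The last step of the proof there applies a quadrature bound to $v$ but inserts the jumps of $u$, which drops a factor $1/\delta$. If the jumps in that lemma are read as the scaled jumps $\jump{u_{ij}}_{t_l}/\delta$ that occur in $v$, then Corollary~\ref{cor} proves it for all $\delta$, with the jump term halved. If they are read literally, then Corollary~\ref{cor} proves it for $\delta\ge1/2$, and Proposition~\ref{prop} disproves it for $\delta<1/2$.
\end{remark}

\begin{remark}
The other two configurations are also contained in (\ref{main}). Assume that $u$ is $C^2$ on the edges away from the shock, and that values at jumps lie between the one-sided limits. For a shock through both vertical edges,
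\[
M=0,\quad N\le2,\quad J(v)=0,\quad J(w)\le h^{-1}\sum_{l=i}^{i+1}\jump{\sigma_{ij}}_{x_l},
\]
where $\jump{\sigma_{ij}}_{x_l}$ is the size of the jump of $\sigma$ on the edge $x=x_l$. For a shock through the edges $t=t_l$ and $x=x_k$,
\[
M=N=1,\quad J(v)=\delta^{-1}\jump{u_{ij}}_{t_l},\quad J(w)=h^{-1}\jump{\sigma_{ij}}_{x_k}.
\]
These give the two bounds of \cite[Remark~4.5]{CCL}, with the jumps of $u$ and $\sigma$ multiplied by $1/(2\delta)$ and $1/(2h)$, respectively.
\end{remark}

\section{Test Problem: Inviscid Burgers' Equation}\label{sec4}

This section computes the error exactly for one shock. The computation justifies the correction and is not used in the proof of the estimates.

\begin{proposition}\label{prop}
Let $f(u)=\frac12u^2$, $p>1$, and $h,\delta>0$. There is an entropy solution satisfying the hypotheses of Corollary~\ref{cor} such that, for either rule and any $\kappa<1/(2\delta)$, no constant $C$ makes {\rm(\ref{shock})} valid for all $\hat m$ and $\hat n$.
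\end{proposition}

\begin{proof}
Translate $K_{ij}$ to $(-h/2,h/2)\times(0,\delta)$. Fix an irrational $\theta\in(0,1/2)$, put $\gamma=2\theta h/\delta$, and let
\[
u(x,t)=\begin{cases}\gamma+\frac12, & x<-\theta h+\gamma t,\\[1mm] \gamma-\frac12, & x\ge-\theta h+\gamma t.\end{cases}
\]
The jump is downward and travels at the mean of the two states, so $u$ is an entropy solution. The shock meets the horizontal edges at $x=\mp\theta h$, and both jumps have size $1$. The function $w$ is constant, while $v$ equals $1/\delta$ on $[-\theta h,\theta h)$ and vanishes elsewhere.

Take $\hat m$ odd for the midpoint rule and even for the trapezoidal rule. The nodes in $(-h/2,h/2)$ are then the integer multiples of $h/\hat m$, each with weight $h/\hat m$, and $v$ is nonzero at $2\lfloor\theta\hat m\rfloor+1$ of them. Writing $\{\cdot\}$ for the fractional part, we get from (\ref{err})
\[
e=\frac1\delta\left(\frac{2\lfloor\theta\hat m\rfloor+1}{\hat m}-2\theta\right)=\frac{1-2\{\theta\hat m\}}{\delta\hat m}.
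\]
Set $\hat n=\hat m$ and multiply (\ref{shock}) by $\hat m(h\delta)^{-1/p}$. It becomes
\[
\delta^{-1}\big|1-2\{\theta\hat m\}\big|\le 2\kappa+O(\hat m^{-1/q}).
\]
Since $2\theta$ is irrational, the numbers $\{\theta\hat m\}$ are dense in $[0,1]$ along either parity. Let $\hat m\to\infty$ with $\{\theta\hat m\}\to0$. As $q<\infty$, we obtain $\kappa\ge1/(2\delta)$.
\end{proof}

For $h=\delta=0.01$, the default mesh in the experiments of \cite{CCL}, the two states are $2\theta\pm\frac12$ and the optimal factor is $\kappa=50$.

\section{Discussion and Conclusion}\label{sec5}

The error estimates for the discrete divergence operator rest on two properties shared by the midpoint and trapezoidal rules: they sample each half of a sub-interval once, and they integrate linear functions exactly. Neither the conservation law nor the shape of the interface inside the control volume is used. Theorem~\ref{thm} therefore allows any finite number of jumps on the edges, including jumps at quadrature nodes and at corners.

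The conclusion drawn in \cite{CCL}, that refining the boundary quadrature makes the operator arbitrarily accurate on a fixed control volume, stands. The correction affects how much refinement is needed. A shock through the horizontal edges can contribute to $|e|$ its strength divided by $\delta\hat m$, so keeping this contribution below a given tolerance requires, in the worst case, $\hat m$ to grow like $1/\delta$.

\section{Appendix}\label{secA}

Theorem~\ref{thm} and Corollary~\ref{cor} follow by substitution from one bound on the quadrature error.

\begin{lemma}\label{lem}
Let $\varphi$ be piece-wise smooth on $[c,d]$ with $M$ break points, and let $\rho=(d-c)/r$. For both rules,
\begin{equation}\label{quad}
|E_r(\varphi)|\le\frac\rho2\Big(\rho\,(d-c)^{1/q}\|\varphi''\|_p+M\rho^{1/q}\|\varphi'\|_p+J(\varphi)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a sub-interval $S$ and a slope $\lambda\in\R$, and put $\psi(s)=\varphi(s)-\lambda s$. Each of the two closed halves $H$ of $S$ contains one quadrature node $z_H$, which is the center of $S$ for the midpoint rule and an end of $S$ for the trapezoidal rule. Since $Q_S$ is exact for linear functions,
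\[
Q_S(\varphi)-\int_S\varphi\,ds=Q_S(\psi)-\int_S\psi\,ds=\sum_H\int_H\big(\psi(z_H)-\psi(s)\big)\,ds .
\]
For $s\in H$, the fundamental theorem of calculus on the smooth pieces between $s$ and $z_H$ gives $|\psi(z_H)-\psi(s)|\le\int_H|\varphi'-\lambda|+J(\varphi;H)$. As $|H|=\rho/2$, it follows that
\begin{equation}\label{key}
\left|Q_S(\varphi)-\int_S\varphi\,ds\right|\le\frac\rho2\left(\int_S|\varphi'-\lambda|\,ds+J(\varphi;S)\right).
\end{equation}

If the interior of $S$ contains no break point, let $\lambda$ be the value of $\varphi'$ at the center. Then $|\varphi'-\lambda|\le\int_S|\varphi''|$ inside $S$. Summed over all such $S$, the integrals on the right of (\ref{key}) are therefore at most $\rho\|\varphi''\|_1\le\rho\,(d-c)^{1/q}\|\varphi''\|_p$.

On the other sub-intervals, of which there are at most $M$, let $\lambda=0$. Each integral is then at most $\rho^{1/q}\|\varphi'\|_p$ by the H\"older inequality. Adding (\ref{key}) over all $S$ gives (\ref{quad}).
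\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $e$ is constant on $K_{ij}$, (\ref{err}) yields
\[
\|e\|_{L^p(K_{ij})}\le(h\delta)^{1/p}\big(\delta^{-1}|E_{\hat n}(w)|+h^{-1}|E_{\hat m}(v)|\big).
\]
Lemma~\ref{lem} with $d-c=h$ and $\rho=h/\hat m$ bounds the contribution of $v$ by
\[
\frac{(h\delta)^{1/p}}{2\hat m}\left(\frac{h^{1+1/q}}{\hat m}\|v''\|_p+\frac{Mh^{1/q}}{\hat m^{1/q}}\|v'\|_p+J(v)\right),
\]
which is the second line of (\ref{main}). The same lemma for $w$, with $d-c=\delta$ and $\rho=\delta/\hat n$, gives the first line.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $N=0$ and $J(w)=0$. Because $J$ is a seminorm,
\[
J(v)\le\frac1\delta\sum_{l=j}^{j+1}J\big(u(\cdot,t_l)\big)=\frac1\delta\sum_{l=j}^{j+1}\jump{u_{ij}}_{t_l}.
\]
Inserting these in (\ref{main}) gives (\ref{shock}) with the stated $\kappa$ and $C$.
\end{proof}

\end{document}
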